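\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath,mathrsfs,fullpage,parskip,hyperref,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathscr{P}_2(\mathbb{R}^d)}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Time-consistent selection of equilibria for mean field games with scalar coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider first order mean field games in which the population enters the terminal cost through one real parameter.
We ask whether equilibria can be selected so that players who apply the rule again in mid-game never change their plans.
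For smooth bounded feedbacks satisfying a monotonicity condition in one coordinate, we prove that this is possible for every Lipschitz coupling if and only if the responses to the parameter trace convex curves, with tangent directions independent of the horizon, in a transformation group of dimension at most two.
For the same feedbacks, Graber's ``trembling hand'' limit is almost everywhere a Nash equilibrium for every such coupling if and only if the group can be taken one-dimensional.
Otherwise there is a smooth coupling for which, on an open set of measures, the equilibrium is unique and the limit misses it by an amount bounded below independently of the number of players.
This disproves a conjecture of Graber.
\end{abstract}

\maketitle

\section{Introduction}

Mean field games, which go back to Lasry and Lions \cite{LL07} and to Huang, Malham\'e and Caines \cite{HMC06}, describe Nash equilibria among a continuum of small players.
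Without monotonicity there are often several equilibria, and one needs a principle by which to select one.
Vanishing noise and large population limits have been shown to provide such a principle in a number of models, typically one-dimensional or potential \cite{CDFP19,DT20,CD22,CD26}.

Graber and M\'esz\'aros \cite{GM24} isolated a class of games in which an equilibrium is a single real number $\sigma$, formally governed by a transport equation on the Wasserstein space.
For this class Graber \cite{Gra25} proposed a ``trembling hand'' selection, given on empirical measures by Kru\v{z}kov entropy solutions.
The examples of \cite{GM24} show that an entropy solution need not be an equilibrium.
It was conjectured in \cite[Remark 3.5]{Gra25} that this cannot happen when the optimal feedback is diagonal and strictly increasing in $\sigma$.

Here we start from a question that concerns all selection principles at once.
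After part of the game has been played, the players face a game of the same kind with a shorter horizon, and they can apply their rule again.
If it now prescribes a different value of $\sigma$, the original prediction was not credible.
The requirement that this never happen is a form of the subgame consistency of Harsanyi and Selten \cite{HS88}.
\emph{For which dynamics does a consistent selection exist, whatever the coupling?}

The answer is easiest to state when the optimal velocity is a smooth function $\beta(\sigma)\in\R^d$ whose first component has positive derivative.
\begin{itemize}
\item If $\beta$ traces a straight segment, then consistent selections always exist, and the trembling hand always selects an equilibrium (almost everywhere).
\item If $\beta$ traces a convex arc in a plane, but not a segment, then consistent selections still always exist. For some couplings, however, the trembling hand does not select an equilibrium.
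\item For any other curve, some smooth coupling admits no consistent selection at all.
\end{itemize}
We prove the corresponding classification for smooth feedbacks depending on time and state, under a monotonicity assumption on one component.
The plane is then replaced by a Lie algebra of vector fields of dimension at most two.
The middle case is explained by a hidden potential, which exists because a line field in the plane is always integrable.
The same fact makes integrability automatic in consumer theory with two goods \cite{Sam50}.

The earlier constructions closest to ours rely on a structure of the coupling: a potential \cite{CD22}, or an order that yields minimal and maximal solutions \cite{LS23,MZ24}.
For the set of all equilibria there are dynamic programming principles \cite{IZ24,AM26}, but these do not single out one equilibrium.
Another notion of trembling hand perfection is studied in \cite{CDZ26}.
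Our positive results ask nothing of the coupling beyond Lipschitz continuity, and our conditions on the dynamics are necessary as well as sufficient.

Section \ref{sec:consistency} states the classification for consistent selections and gives examples.
Section \ref{sec:trembling} does the same for the trembling hand and disproves the conjecture.
The proofs occupy Sections \ref{sec:proofA} and \ref{sec:proofB}, and Section \ref{sec:conclusion} lists some open questions.

\subsection{The setting}

Fix $T>0$ and a compact interval $I=[\sigma_*,\sigma^*]$ with $\sigma_*<\sigma^*$.
As in \cite{GM24,Gra25}, the variable $t\in[0,T]$ is the time remaining.
A player who anticipates the parameter $\sigma\in I$ has a value function $v$, assumed classical, and an optimal feedback $b$, given by
\begin{equation}
\partial_t v+H(x,Dv)=0,\qquad v(0,\sigma,x)=g(\sigma,x),\qquad b(t,\sigma,x)=D_pH(x,Dv(t,\sigma,x)).
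\end{equation}
Only $b$ will matter. Define its flow and the inverse flow by
\begin{equation}
\partial_t X^\sigma_t=b(t,\sigma,X^\sigma_t),\qquad X^\sigma_0=\mathrm{id},\qquad Y^\sigma_t=(X^\sigma_t)^{-1}.
\end{equation}
Thus $Y^\sigma_t(x)$ is the final position of a player who starts from $x$ with horizon $t$.

A \emph{coupling} is a map $\sigma_0:\PP\to I$ that is Lipschitz for the Wasserstein distance $W_2$.
It is \emph{cylindrical} if $\sigma_0(\mu)=f(\int\varphi_1\dd\mu,\dots,\int\varphi_n\dd\mu)$ with $f$ smooth and $\varphi_i\in C_c^\infty(\R^d)$.
The set of Nash equilibria with horizon $t$ and initial distribution $m$ is
\begin{equation}\label{eq:E}
E(t,m)=\left\{\sigma\in I:\ \sigma=\sigma_0\big((Y^\sigma_t)_\sharp m\big)\right\}.
\end{equation}
It is compact, and it is nonempty by the intermediate value theorem.
If $\sigma$ is played, the distribution when time $s\le t$ remains is $(X^\sigma_s\circ Y^\sigma_t)_\sharp m$.

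\subsection{Notations and basic definitions}

Components of vectors are written as superscripts.
For $\bm x\in(\R^d)^N$ we set $\mu^N_{\bm x}=\frac1N\sum_j\delta_{x_j}$.

Let $\mathcal X$ be the space of smooth vector fields on $\R^d$ that are bounded together with all their derivatives.
For $A,B\in\mathcal X$ we write $e^{rA}$ for the flow of $A$, and $[A,B]=DB\,A-DA\,B$.
We will use the standard identity
\begin{equation}\label{eq:conj}
[A,B]=\kappa B,\quad\kappa\in\R\qquad\Longrightarrow\qquad e^{-rA}\circ e^{wB}\circ e^{rA}=e^{we^{\kappa r}B}.
\end{equation}
A \emph{point functional} on $\mathcal X$ is a finite sum $L(A)=\sum_j p_j\cdot A(y_j)$ with $p_j,y_j\in\R^d$.
Every linear form on a finite-dimensional subspace of $\mathcal X$ is the restriction of a point functional.

\section{Consistency and inconsistency}\label{sec:consistency}

\subsection{Consistent selections}

\begin{definition}
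A \emph{consistent selection} for a coupling $\sigma_0$ is a map $S:[0,T]\times\PP\to I$ such that, for every $(t,m)$, the value $\sigma=S(t,m)$ belongs to $E(t,m)$ and
\begin{equation}\label{eq:consistent}
S\big(s,(X^\sigma_s\circ Y^\sigma_t)_\sharp m\big)=\sigma\qquad\forall s\in[0,t].
\end{equation}
\end{definition}

No regularity is required of $S$.
In PDE terms, $S$ solves the transport equation of \cite{GM24},
\begin{equation}\label{eq:transport}
\partial_tS+\int D_mS(t,m,x)\cdot b(t,S(t,m),x)\dd m(x)=0,\qquad S(0,\cdot)=\sigma_0,
\end{equation}
in the sense that it is constant along each of its backward characteristics.

\begin{assumption}[Regularity of $b$]\label{as:reg}
The field $b$ is smooth on $[0,T]\times I\times\R^d$ and bounded together with all its derivatives.
For each $(t,\sigma)$, the field $\partial_\sigma b(t,\sigma,\cdot)$ is not identically zero.
\end{assumption}

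This assumption is in force throughout, and $M$ denotes a bound for $b$ and its first derivatives.
The next assumption is made only where we say so.

\begin{assumption}[Monotonicity of one component]\label{as:mon}
We have $\partial_\sigma b^1>0$.
Moreover, either $b^1$ depends on $x$ only through $x^1$, or $\inf\partial_\sigma b^1>0$.
\end{assumption}

It is weaker than the monotonicity and diagonal structure required in \cite[Assumptions 2.7 and 2.8]{Gra25}.

\subsection{The response field and the main result}

The effect of $\sigma$ on final positions is measured by the \emph{response field} $Z_{t,\sigma}\in\mathcal X$, defined by
\begin{equation}\label{eq:Z}
Z_{t,\sigma}=(DX^\sigma_t)^{-1}\partial_\sigma X^\sigma_t,\qquad\text{so that}\qquad\partial_\sigma Y^\sigma_t=-Z_{t,\sigma}\circ Y^\sigma_t.
\end{equation}
Differentiating the equation of the flow gives
\begin{equation}\label{eq:dtZ}
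\partial_tZ_{t,\sigma}=(DX^\sigma_t)^{-1}\,\partial_\sigma b(t,\sigma,X^\sigma_t)\neq0\ \text{ in }\mathcal X,\qquad Z_{0,\sigma}=0.
\end{equation}
In particular $Z_{t,\sigma}=tV_\sigma+O(t^2)$, where $V_\sigma:=\partial_\sigma b(0,\sigma,\cdot)$.

\begin{definition}\label{def:convex}
We say that $b$ is \emph{plane convex} if
\begin{equation}\label{eq:convex}
Z_{t,\sigma}=\Lambda(t,\sigma)\big(A+\theta(\sigma)B\big),\qquad [A,B]=\kappa B,
\end{equation}
for some $A,B\in\mathcal X$, some $\kappa\in\R$, a smooth nondecreasing $\theta:I\to\R$, and a smooth $\Lambda:[0,T]\times I\to\R$ with $\Lambda(0,\cdot)=0$ and $\partial_t\Lambda>0$.
We say that $b$ is \emph{rectilinear} if this holds with $B=0$.
\end{definition}

\begin{theorem}\label{thm:A}
Let $b$ satisfy Assumption \ref{as:reg}.
\begin{enumerate}
\item If $b$ is plane convex, then every coupling admits an upper semicontinuous consistent selection.
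\item Suppose $b$ satisfies Assumption \ref{as:mon} and is not plane convex.
Then there exist a cylindrical coupling, times $0<s<t\le T$, values $a<c$ in $I$, and a nonempty open set $\mathcal U\subset\PP$ such that
\begin{equation}\label{eq:cross}
E\big(t,(X^a_t\circ Y^a_s)_\sharp m\big)=\{a\},\qquad E\big(t,(X^c_t\circ Y^c_s)_\sharp m\big)=\{c\}\qquad\forall m\in\mathcal U.
\end{equation}
This coupling admits no consistent selection.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:cross} describes two games, each with a unique equilibrium, whose populations both pass through $m$ when time $s$ remains.
Consistency would force $S(s,m)$ to equal both $a$ and $c$.
Since $\mathcal U$ is open, the obstruction persists if one considers only smooth densities, or only almost every $N$-point empirical measure with $N$ large.

\subsection{Examples}

\begin{proposition}\label{pr:examples}
\begin{enumerate}
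\item Let $b=\beta(\sigma)$, with $\beta$ smooth and $(\beta^1)'>0$.
Then $b$ is plane convex if and only if $\beta(I)$ is a convex arc in a plane, segments included.
It is rectilinear if and only if $\beta(I)$ is a segment.
\item Let $H=\frac12|p|^2$ and $g(\sigma,x)=\sum_jg_j(\sigma,x^j)$, with $g$ smooth, $\partial_x^2g_j\ge0$, $\partial_\sigma\partial_xg_j>0$, and $D_xg$ bounded with all its derivatives.
Then Assumptions \ref{as:reg} and \ref{as:mon} hold.
If $b$ is plane convex, then $g$ is affine in $x$, so that we are in case (1).
\item If $d=1$ and $\partial_\sigma b>0$, then $b$ is plane convex if and only if it is rectilinear.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Here $Z_{t,\sigma}=t\beta'(\sigma)$.
Evaluating \eqref{eq:convex} at one point shows that $\beta'$ is a positive multiple of $A_0+\theta B_0$ for constant vectors $A_0,B_0$.
This describes a plane convex arc, and a segment if $B_0=0$.
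Conversely, such an arc is the graph of a convex or concave function of $x^1$ in its plane, which gives \eqref{eq:convex} with constant fields.

(2) We have $X^\sigma_t(y)=y+tD_xg(\sigma,y)$ and $b=D_xg(\sigma,Y^\sigma_t)$, from which the two assumptions follow. Moreover
\[
Z^j_{t,\sigma}(y)=\frac{t}{1+t\,\partial_x^2g_j(\sigma,y^j)}\,V^j_\sigma(y),\qquad V^j_\sigma>0.
\]
Under \eqref{eq:convex}, $Z_{t,\sigma}$ is a constant multiple of $V_\sigma$, so $\partial^2_xg_j$ does not depend on $y^j$.
It vanishes because $\partial_xg_j$ is bounded.

(3) Suppose \eqref{eq:convex} holds. Adding a multiple of $B$ to $A$, we may assume $\theta(\sigma_*)=0$, and then $A>0$.
In the coordinate $z\in\R$ for which $A=\partial_z$, the bracket relation gives $B=Ce^{\kappa z}\partial_z$.
Since the flow of $B$ is complete, $C\kappa=0$.
Thus $B=CA$, and $1+C\theta>0$ because $V_\sigma>0$.
\end{proof}

The constant $\kappa$ cannot be dropped when $d\ge2$.
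The fields $A=\partial_1+\sin(x^2)\partial_2$ and $B=(1-\cos(x^2))\partial_2$ satisfy $[A,B]=B$.
Solving \eqref{eq:Z} for $Y$ with $Z_{t,\sigma}=t(A+\sigma B)$ and $Y^{\sigma_*}_t=\mathrm{id}$ produces a field $b$ that satisfies both assumptions.

\section{The ``trembling hand''}\label{sec:trembling}

Write $\bm b(t,\sigma,\bm x)=(b(t,\sigma,x_1),\dots,b(t,\sigma,x_N))$.
The perturbed game of \cite{Gra25} adds an independent Brownian motion to each of $N$ players and turns $\sigma$ into a martingale.
Its solution is given by the parabolic equation
\begin{equation}
\partial_t\sigma_{N,\varepsilon}+\bm b(t,\sigma_{N,\varepsilon},\bm x)\cdot D\sigma_{N,\varepsilon}=\tfrac12\varepsilon^{2N}\Delta\sigma_{N,\varepsilon},\qquad\sigma_{N,\varepsilon}(0,\bm x)=\sigma_0(\mu^N_{\bm x}).
\end{equation}
By \cite{Kru70}, $\sigma_{N,\varepsilon}$ converges as $\varepsilon\to0$ to the unique entropy solution $\sigma_N\in C([0,T];L^1_{loc})$ of the inviscid equation, and $\inf\sigma_0\le\sigma_N\le\sup\sigma_0$.
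The entropy inequalities for $(k-\sigma_N)^+$ and $(\sigma_N-k)^+$, $k\in I$, can be written in the sense of distributions as
\begin{equation}\label{eq:entropy}
\int_{\sigma_*}^k\big(\partial_t+\bm b(t,l,\bm x)\cdot D\big)1_{\{\sigma_N<l\}}\dd l\le0,\qquad
\int_k^{\sigma^*}\big(\partial_t+\bm b(t,l,\bm x)\cdot D\big)1_{\{\sigma_N>l\}}\dd l\le0.
\end{equation}
Their sum is Kru\v{z}kov's inequality for $|\sigma_N-k|$.
The function $\sigma_N$ is the trembling hand selection.

\begin{theorem}\label{thm:B}
Let $b$ satisfy Assumption \ref{as:reg}.
\begin{enumerate}
\item If $b$ is rectilinear, then for every coupling, every $N$ and every $t\in[0,T]$, we have $\sigma_N(t,\bm x)\in E(t,\mu^N_{\bm x})$ for a.e.~$\bm x$.
\item If $b$ is not rectilinear, then there exist a cylindrical coupling $\sigma_0(\mu)=f(\int\varphi\dd\mu)$, numbers $a\in I$ and $\eta>0$, and nonempty open sets $J\subset(0,T)$ and $\mathcal U\subset\PP$ with the following properties.
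We have $E(t,m)=\{a\}$ on $J\times\mathcal U$, whereas for every $N$ and every $t\in J$,
\begin{equation}
\sigma_N(t,\bm x)\ge a+\eta\qquad\text{for a.e.~$\bm x$ such that }\mu^N_{\bm x}\in\mathcal U.
\end{equation}
\end{enumerate}
\end{theorem}

The set of $\bm x$ in part (2) is open, and it is nonempty for all large $N$.
The failure therefore survives the mean field limit, and it occurs where there is only one equilibrium to choose from.
Combining the two theorems with Proposition \ref{pr:examples} gives the following.

\begin{corollary}\label{cor:examples}
Let $H=\frac12|p|^2$ and $I=[1,2]$.
\begin{enumerate}
\item If $d=2$ and $g(\sigma,x)=(\sigma,\sigma^2)\cdot x$, then every coupling admits a consistent selection, but the conclusion of Theorem \ref{thm:B}(2) holds.
\item If $d=3$ and $g(\sigma,x)=(\sigma,\sigma^2,\sigma^3)\cdot x$, or if $d=1$ and $g(\sigma,x)=\sigma x+\sqrt{1+|x|^2}$, then the conclusions of Theorems \ref{thm:A}(2) and \ref{thm:B}(2) both hold.
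\end{enumerate}
\end{corollary}

All three feedbacks satisfy \cite[Assumptions 2.3, 2.7 and 2.8]{Gra25}, so the conjecture of \cite[Remark 3.5]{Gra25} is false, already for $d=1$.

\begin{remark}
\begin{enumerate}
\item In \cite{Gra25} the coupling is also assumed to have bounded support.
After translating $\sigma$ so that $0$ is interior to $I$, this can be arranged by a cut-off in the second moment.
If the cut-off equals $1$ on a large enough ball, it changes neither $E$ nor, by finite speed of propagation, $\sigma_N$ on a given bounded set of measures.
\item Relabeling $\sigma$ by an increasing diffeomorphism changes the entropy solution in general, but it does not affect Definition \ref{def:convex}. So no relabeling repairs the trembling hand.
\item When $d=1$ and $\partial_\sigma b>0$, the trembling hand is as good as any rule in the following sense.
By Proposition \ref{pr:examples}(3), it selects equilibria for every coupling exactly when every coupling admits a consistent selection.
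\end{enumerate}
\end{remark}

\section{Proof of Theorem \ref{thm:A}}\label{sec:proofA}

For $k,l\in I$ set $R^{l,k}_t=Y^l_t\circ X^k_t$.
This map converts the final position under $k$ into the final position under $l$. By \eqref{eq:Z},
\begin{equation}\label{eq:R}
\partial_lR^{l,k}_t=-Z_{t,l}\circ R^{l,k}_t,\qquad R^{k,k}_t=\mathrm{id}.
\end{equation}

\subsection{A hidden potential}

We prove part (1). Assume \eqref{eq:convex} and fix a coupling.

\emph{Step 1: coordinates.}
For $z=(r,w)\in\R^2$ let $h_z=e^{-rA}\circ e^{-wB}$. By \eqref{eq:conj},
\begin{equation}\label{eq:h}
\partial_rh_z=-A\circ h_z,\qquad\partial_wh_z=-e^{\kappa r}B\circ h_z,\qquad h_z\circ h_{z_0}=h_{\tau_{z_0}(z)},
\end{equation}
where $\tau_{z_0}(r,w)=(r_0+r,\,w_0+e^{-\kappa r_0}w)$.
For $a\in I$ define a plane curve $z^a_t(\sigma)=(r^a_t(\sigma),w^a_t(\sigma))$ by
\begin{equation}\label{eq:curve}
\partial_\sigma r^a_t=\Lambda(t,\sigma),\qquad\partial_\sigma w^a_t=e^{-\kappa r^a_t}\,\theta(\sigma)\Lambda(t,\sigma),\qquad z^a_t(a)=0.
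\end{equation}
Then $R^{\sigma,a}_t=h_{z^a_t(\sigma)}$, since both sides solve \eqref{eq:R}.
For $t>0$ the curve is a graph over $r$ with slope $e^{-\kappa r}\theta(\sigma)$.

\emph{Step 2: the potential.}
Given $\mu\in\PP$, consider the scalar differential equation
\begin{equation}\label{eq:leaf}
\frac{\mathrm dw}{\mathrm dr}=e^{-\kappa r}\,\theta\Big(\sigma_0\big((h_{(r,w)})_\sharp\mu\big)\Big).
\end{equation}
Its right-hand side is locally Lipschitz, and it is bounded for bounded $r$.
The graphs of its solutions, which we call \emph{$\mu$-leaves}, are therefore defined over all of $\R$ and partition the plane.
Let $\psi_\mu(z)$ be the height at $r=0$ of the leaf through $z$.
It is continuous in $(\mu,z)$ and strictly increasing in $w$. Define
\begin{equation}
\Psi^a_{t,m}(\sigma)=\psi_\mu\big(z^a_t(\sigma)\big),\qquad\mu=(Y^a_t)_\sharp m.
\end{equation}
Note that $(h_{z^a_t(\sigma)})_\sharp\mu=(Y^\sigma_t)_\sharp m$.

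The set $\mathcal M(t,m)$ of minimizers of $\Psi^a_{t,m}$ over $I$ does not depend on $a$.
Indeed, let $a'\in I$, $z_0=z^a_t(a')$ and $\mu'=(Y^{a'}_t)_\sharp m=(h_{z_0})_\sharp\mu$.
By \eqref{eq:h}, $\tau_{z_0}$ maps $\mu'$-leaves to $\mu$-leaves and preserves their order.
By \eqref{eq:curve}, $\tau_{z_0}\circ z^{a'}_t=z^a_t$.
Hence $\Psi^a_{t,m}$ is a strictly increasing function of $\Psi^{a'}_{t,m}$.

\emph{Step 3: the selection.}
Fix $t>0$ and $m$, and put $F(\sigma)=\sigma_0((Y^\sigma_t)_\sharp m)$.
At the point $z^a_t(\sigma)$ the leaf has slope $e^{-\kappa r}\theta(F(\sigma))$ and the curve has slope $e^{-\kappa r}\theta(\sigma)$.
Since $\theta$ is nondecreasing, the comparison principle for \eqref{eq:leaf} shows that $\Psi^a_{t,m}$ is nonincreasing on intervals where $F(\sigma)\ge\sigma$, and nondecreasing on intervals where $F(\sigma)\le\sigma$.

If $F(\sigma)>\sigma$, we may move to the right up to the first fixed point of $F$, which exists because $F(\sigma^*)\le\sigma^*$. This gives
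\begin{equation}\label{eq:push}
\sigma\in\mathcal M(t,m),\ \ F(\sigma)>\sigma\quad\Longrightarrow\quad\text{some }\sigma'>\sigma\text{ belongs to }\mathcal M(t,m)\cap E(t,m).
\end{equation}
If $F(\sigma)<\sigma$ we move to the left instead.
So $\mathcal M(t,m)\cap E(t,m)$ is nonempty. This is also true for $t=0$, where $\mathcal M=I$. We set
\begin{equation}
S(t,m)=\max\big(\mathcal M(t,m)\cap E(t,m)\big).
\end{equation}
Both $\mathcal M$ and $E$ have closed graphs, so $S$ is upper semicontinuous.

\emph{Step 4: consistency.}
Let $a=S(t,m)$, $\mu=(Y^a_t)_\sharp m$ and $m_s=(X^a_s)_\sharp\mu$.
Then $a=\sigma_0(\mu)\in E(s,m_s)$ for every $s$, which settles the case $s=0$. Let $0<s<t$.

Since $0<\Lambda(s,\cdot)<\Lambda(t,\cdot)$, for each $\sigma\neq a$ there is a unique $\hat\sigma$, strictly between $a$ and $\sigma$, with $r^a_t(\hat\sigma)=r^a_s(\sigma)$.
At equal abscissas, the slope of $z^a_s$ is thus at least that of $z^a_t$ when $r>0$, and at most that of $z^a_t$ when $r<0$.
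Both curves pass through the origin, so $w^a_s(\sigma)\ge w^a_t(\hat\sigma)$.
The functions $\Psi^a_{s,m_s}$ and $\Psi^a_{t,m}$ are built from the same $\psi_\mu$, and therefore
\begin{equation}\label{eq:chain}
\Psi^a_{s,m_s}(\sigma)\ge\Psi^a_{t,m}(\hat\sigma)\ge\Psi^a_{t,m}(a)=\Psi^a_{s,m_s}(a).
\end{equation}
Hence $a\in\mathcal M(s,m_s)$, and $S(s,m_s)\ge a$.

Suppose that $\sigma=S(s,m_s)>a$. Then \eqref{eq:chain} is a chain of equalities.
It follows that $\hat\sigma\in\mathcal M(t,m)$ and that $z^a_s(\sigma)=z^a_t(\hat\sigma)$. The latter gives
\[
F(\hat\sigma)=\sigma_0\big((Y^\sigma_s)_\sharp m_s\big)=\sigma>\hat\sigma.
\]
By \eqref{eq:push}, $S(t,m)>\hat\sigma>a$, a contradiction. This proves part (1).

\subsection{Crossing equilibria}

Part (2) rests on a closing condition: the response over a short horizon must be a product of two pieces of the response over a longer one.

\begin{lemma}\label{lem:closing}
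Let $0<s<t\le T$ and let $a<c$ belong to $I$. Suppose there are no $k,l\in[a,c]$ such that
\begin{equation}\label{eq:closing}
R^{c,a}_s=R^{c,l}_t\circ R^{k,a}_t.
\end{equation}
Then \eqref{eq:cross} holds for some cylindrical coupling and some nonempty open set $\mathcal U$.
\end{lemma}

\begin{proof}
Let $\bar m=\sum_{j\ge1}2^{-j}\delta_{y_j}$, where the $y_j$ are distinct, dense, and satisfy $|y_j|\le j$.
The masses are distinct, so a homeomorphism of $\R^d$ is determined by the image of $\bar m$. Consider the compact sets
\[
K_a=\big\{(R^{k,a}_t\circ Y^a_s)_\sharp\bar m:k\in[a,c]\big\},\qquad K_c=\big\{(R^{l,c}_t\circ Y^c_s)_\sharp\bar m:l\in[a,c]\big\}.
\]
A common point would give $R^{k,a}_t\circ Y^a_s=R^{l,c}_t\circ Y^c_s$, which is \eqref{eq:closing}. So they are disjoint.

By compactness of $K_a\times K_c$, there are $\varphi_1,\dots,\varphi_n\in C_c^\infty$ such that $\mu\mapsto(\int\varphi_i\dd\mu)_i$ maps $K_a$ and $K_c$ to disjoint compact sets.
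Hence there is a cylindrical coupling with values in $[a,c]$ that equals $a$ near $K_a$ and $c$ near $K_c$.
All its equilibria lie in $[a,c]$.
If $m$ is close to $\bar m$, then for every $k\in[a,c]$ the final distribution reached from $(X^a_t\circ Y^a_s)_\sharp m$ under $k$ is close to $K_a$.
So $a$ is the only equilibrium there. The same argument applies to $c$.
\end{proof}

We record one more fact, which is used for both theorems.

\begin{lemma}\label{lem:lambda}
Suppose $V_\sigma\in\R Z_{t,\sigma}$ at each interior point $(t,\sigma)$ of $[0,T]\times I$ at which $Z_{t,\sigma}\ne0$.
Then $Z_{t,\sigma}=\lambda(t,\sigma)V_\sigma$ on $[0,T]\times I$, where $\lambda$ is smooth, $\lambda(0,\cdot)=0$, $\partial_t\lambda(0,\cdot)=1$ and $\partial_t\lambda>0$.
\end{lemma}

\begin{proof}
Since $V_\sigma\neq0$, we have $Z_{t,\sigma}\in\R V_\sigma$ at all interior points, and by continuity everywhere.
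Locally $\lambda=L(Z_{t,\sigma})/L(V_\sigma)$ for a point functional $L$, so $\lambda$ is smooth.
By \eqref{eq:dtZ}, $\partial_t\lambda$ never vanishes and equals $1$ at $t=0$.
\end{proof}

\subsection{From the closing condition to convexity}

Let Assumption \ref{as:mon} hold, and suppose \eqref{eq:closing} can be solved for all $0<s<t\le T$ and all $a<c$.
By Lemma \ref{lem:closing}, it remains to prove that $b$ is plane convex.
We do this by letting $s\to0$.

\emph{Step 1: first order.}
Fix $t$, $a$ and $c$. Assume for the moment that there are $e,y\in\R^d$ and $\delta>0$ with
\begin{equation}\label{eq:H}
\partial_k\big(e\cdot R^{k,a}_t(y)\big)\le-\delta,\qquad\partial_k\big(e\cdot R^{k,c}_t(y)\big)\le-\delta\qquad\forall k\in[a,c].
\end{equation}
Let $k_s,l_s$ solve \eqref{eq:closing}. Since $R^{c,a}_s=\mathrm{id}+O(s)$,
\begin{equation}\label{eq:Os}
\delta\big((k_s-a)+(c-l_s)\big)\le e\cdot\big(R^{l_s,c}_t(y)-R^{k_s,a}_t(y)\big)=O(s).
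\end{equation}
Expanding both sides of \eqref{eq:closing} by means of \eqref{eq:R}, we get, uniformly on $\R^d$,
\[
s\int_a^cV_k\dd k=(k_s-a)Z_{t,a}+(c-l_s)Z_{t,c}+O(s^2).
\]
Dividing by $s$ and passing to a subsequence yields
\begin{equation}\label{eq:tangent}
\int_a^cV_k\dd k=p\,Z_{t,a}+q\,Z_{t,c}\qquad\text{for some }p,q\ge0.
\end{equation}

Now let $(t,a)$ be an interior point with $e:=Z_{t,a}(y)\neq0$ for some $y$.
Then \eqref{eq:H} holds for $c$ close to $a$.
Evaluating \eqref{eq:tangent} at $y$ and multiplying by $e$ shows that $p+q=O(c-a)$.
Dividing by $c-a$ and letting $c\downarrow a$, we find $V_a\in\R Z_{t,a}$.

Lemma \ref{lem:lambda} gives $Z_{t,\sigma}=\lambda(t,\sigma)V_\sigma$, with $\lambda>0$ for $t>0$.
As $V^1_\sigma>0$, condition \eqref{eq:H} in fact holds for all $t>0$ and all $a<c$, with $e$ the first basis vector.
So do \eqref{eq:Os} and \eqref{eq:tangent}.

\emph{Step 2: planarity and convexity.}
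Put $\gamma(k)=V^1_k(0)>0$ and $U_k=V_k/\gamma(k)$. By \eqref{eq:tangent}, the average
\[
\frac{\int_a^c\gamma(k)U_k\dd k}{\int_a^c\gamma(k)\dd k}
\]
is a nonnegative combination of $U_a$ and $U_c$.
It is a convex combination, because $U^1_k(0)=1$ for all $k$.
So for every point functional $L$, the weighted average of $u(k)=L(U_k)$ over any interval lies between the values of $u$ at its endpoints.

Such a function is monotone.
Otherwise there would be an interval with $u(a)=u(c)$ and $u\ne u(a)$ on $(a,c)$, and the average over it would differ from $u(a)$.

Let $A=U_{\sigma_*}$ and $B=U_{\sigma^*}-U_{\sigma_*}$.
If $L(B)=0$, then $L(U_k)$ is monotone with equal end values, hence constant.
Therefore $U_k-A\in\R B$.
If $B=0$, then $b$ is rectilinear and we are done.
Otherwise $A$ and $B$ are linearly independent, since $A^1(0)=1$ and $B^1(0)=0$.
Taking $L$ with $L(B)=1$, we obtain
\[
Z_{t,\sigma}=\Lambda(t,\sigma)\big(A+\theta(\sigma)B\big),\qquad\Lambda=\lambda\gamma,
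\]
where $\theta$ is smooth and nondecreasing, $\theta(\sigma_*)=0$ and $\theta(\sigma^*)=1$.

\emph{Step 3: second order.}
We claim that $[A,B]\in\operatorname{span}(A,B)$.
Use \eqref{eq:closing} with $t=T$, $a=\sigma_*$ and $c=\sigma^*$.
After the change of variable $\mathrm dr=\Lambda\,\mathrm d\sigma$, each side is the flow from $r=0$ to some $r=\rho$ of an equation
\[
\frac{\mathrm dy}{\mathrm dr}=-A(y)-\omega'(r)B(y),\qquad\omega(0)=0,\quad0\le\omega'\le1.
\]
By \eqref{eq:Os}, $\rho=O(s)$ for both sides.
Set $\xi=\omega(\rho)$ and $\mathcal A=\int_0^\rho\omega\dd r$.
Two Picard iterations and the identity $\int_0^\rho r\omega'\dd r=\rho\xi-\mathcal A$ show that this flow equals
\begin{equation}\label{eq:expansion}
\mathrm{id}-\rho A-\xi B+\Big(\tfrac12\rho^2DA\,A+\rho\xi\,DB\,A+\tfrac12\xi^2DB\,B\Big)-\mathcal A\,[A,B]+O(s^3).
\end{equation}
Give the index $1$ to the left side of \eqref{eq:closing} and the index $2$ to the right side.
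The independence of $A$ and $B$ gives $|\rho_1-\rho_2|+|\xi_1-\xi_2|=O(s^2)$.
The terms in parentheses then agree up to $O(s^3)$, so
\begin{equation}\label{eq:area}
(\mathcal A_1-\mathcal A_2)[A,B]=(\rho_2-\rho_1)A+(\xi_2-\xi_1)B+O(s^3).
\end{equation}

Dilate the graphs of $\omega_1$ and $\omega_2$ by $1/s$.
Since $\Lambda(s,\cdot)/s\to\gamma$, the first converges to the curve $\sigma\mapsto(\int_a^\sigma\gamma,\int_a^\sigma\gamma\theta)$.
This is the graph of a convex function $\bar\omega$ whose slope goes continuously from $0$ to $1$.
The second has the same endpoints in the limit.
By \eqref{eq:Os}, its slope is $O(s)$ on an initial interval and $1-O(s)$ on the rest.
So it converges to the maximum of the two end tangents of $\bar\omega$.
That function lies below $\bar\omega$, and it differs from $\bar\omega$ because $\bar\omega'$ takes the value $1/2$.
Thus $(\mathcal A_1-\mathcal A_2)/s^2$ has a positive limit, and the claim follows from \eqref{eq:area}.

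\emph{Step 4: normal form.}
If $C:=[A,B]$ vanishes, \eqref{eq:convex} holds with $\kappa=0$. Let $C\ne0$.
We claim that $C$ is not a multiple of any $U_k$.
Otherwise $U=U_k$ satisfies $[U,B]=C=\chi U$ with $\chi\neq0$.
We treat the two cases of Assumption \ref{as:mon} in turn.

If $b^1$ depends on $x$ only through $x^1$, the first component of this relation reads $U^1\,\partial_1(B^1/U^1)=\chi$.
So $B^1/U^1$ takes every real value along a trajectory of $U$.
But $U+\epsilon B$ is one of the fields $U_l$ for some $\epsilon\ne0$, whence $1+\epsilon B^1/U^1>0$, a contradiction.

If $\inf\partial_\sigma b^1>0$, then \eqref{eq:conj} shows that $e^{-rB}\circ e^{U}\circ e^{rB}$ is the flow of $U$ at time $e^{-\chi r}$.
The first map moves points by $O(1+|r|)$, and the second by at least $e^{-\chi r}\inf U^1$.
This is again a contradiction.

In particular $A$ and $C$ form a basis of $\operatorname{span}(A,B)$.
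Write $B=\alpha A+\tilde B$, with $\tilde B$ a nonzero multiple of $C$. Then
\[
[A,\tilde B]=C\in\R\tilde B,\qquad U_k=(1+\alpha\theta(k))A+\theta(k)\tilde B.
\]
By the claim, $1+\alpha\theta$ never vanishes, so it is positive.
Hence \eqref{eq:convex} holds with $\tilde B$, $(1+\alpha\theta)\Lambda$ and the nondecreasing function $\theta/(1+\alpha\theta)$ in place of $B$, $\Lambda$ and $\theta$.
The proof of Theorem \ref{thm:A} is complete.

\section{Proof of Theorem \ref{thm:B}}\label{sec:proofB}

\subsection{The rectilinear case}

We use the following consequence of the theory of generalized characteristics \cite{Daf77}.
Let $F(t,u)$ be smooth with $\partial_u^2F>0$, and let $u_0$ be bounded and Lipschitz on $\R$.
Then the entropy solution of $\partial_tu+\partial_zF(t,u)=0$ with datum $u_0$ satisfies
\begin{equation}\label{eq:dafermos}
u(t,z)=u_0\Big(z-\int_0^t\partial_uF(s,u(t,z))\dd s\Big)\qquad\text{for every $t$ and a.e.~$z$.}
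\end{equation}

Let $Z_{t,\sigma}=\Lambda(t,\sigma)A$ and $r(t,\sigma)=\int_{\sigma_*}^\sigma\Lambda(t,k)\dd k$.
By \eqref{eq:R}, $X^\sigma_t=X^{\sigma_*}_t\circ e^{r(t,\sigma)A}$.
Let maps of $\R^d$ act on $(\R^d)^N$ one player at a time, and define
\begin{equation}\label{eq:Theta}
\Theta(t,z,\bm y):=X^{\sigma_*}_t(e^{zA}\bm y)=X^l_t\big(e^{(z-r(t,l))A}\bm y\big)\qquad\forall l\in I.
\end{equation}
For fixed $(t,z)$ this is a diffeomorphism in $\bm y$.
So $(t,z,\bm y)\mapsto(t,\Theta)$ is a submersion.
By \eqref{eq:Theta}, it carries the vector field $\partial_t+\partial_tr(t,l)\partial_z$ to $\partial_t+\bm b(t,l,\cdot)\cdot D$, for every $l$.

Pulling back \eqref{eq:entropy}, we see that $u(t,z,\bm y)=\sigma_N(t,\Theta(t,z,\bm y))$ is the entropy solution on $\R\times(\R^d)^N$ of
\[
\partial_tu+\partial_zF(t,u)=0,\qquad\partial_uF(t,u)=\partial_tr(t,u),\qquad u(0,z,\bm y)=\sigma_0\big((e^{zA})_\sharp\mu^N_{\bm y}\big).
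\]
By uniqueness \cite{Kru70}, $u$ is obtained by solving the one-dimensional problem for each $\bm y$.
Since $\partial_u^2F=\partial_t\Lambda>0$, formula \eqref{eq:dafermos} gives $u(t,z,\bm y)=u(0,z-r(t,u(t,z,\bm y)),\bm y)$ for a.e.~$(z,\bm y)$.
By \eqref{eq:Theta}, this says that $\sigma_N(t,\bm x)\in E(t,\mu^N_{\bm x})$ at $\bm x=\Theta(t,z,\bm y)$.
Fubini's theorem gives part (1).

\subsection{Barriers that do not depend on $N$}

The next lemma is Kru\v{z}kov's domain of dependence argument \cite{Kru70}, with a general weight in place of a cone.
Its constant depends on $N$, but its conclusion does not. For $l<k$ write
\[
b_{l,k}(s,x)=\frac1{k-l}\int_l^kb(s,\sigma,x)\dd\sigma.
\]

\begin{lemma}\label{lem:barrier}
Let $a<k$ belong to $I$, and let $\sigma_0\ge a$.
Let $\zeta\ge0$ be Lipschitz and compactly supported on $[s_1,s_2]\times(\R^d)^N$. Suppose that at a.e.~point,
\begin{equation}\label{eq:barrier}
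\partial_s\zeta+\sum_{j=1}^Nb_{l,k}(s,x_j)\cdot D_{x_j}\zeta\le0\qquad\forall l\in[a,k).
\end{equation}
If $\sigma_N(s,\cdot)\ge k$ a.e.~on $\{\zeta(s,\cdot)>0\}$ for $s=s_1$, then the same holds for all $s\in[s_1,s_2]$.
\end{lemma}

\begin{proof}
Let $u=(k-\sigma_N)^+$. The first inequality in \eqref{eq:entropy} implies
\[
\partial_su+\sum_j\operatorname{div}_{x_j}\big(u\,b_{\sigma_N,k}(s,x_j)\big)\le NdM\,u,
\]
where the flux is understood to vanish when $u=0$.
Test this against $\zeta$, and use \eqref{eq:barrier} together with $\sigma_N\ge a$.
The function $n(s)=\int u\zeta\dd\bm x$ satisfies $n(s)\le NdM\int_{s_1}^sn$, so it vanishes.
\end{proof}

\subsection{A shock that moves the wrong way}

Suppose $b$ is not rectilinear.
We will find a moment $\Phi$ of the final distribution with two properties.
Over the horizon $t$, raising $\sigma$ above $a$ increases $\Phi$.
If the coupling equals $a$ where $\Phi\ge0$, this makes $a$ the only equilibrium.
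Over short horizons, however, a shock between $c$ and $a$ advances into the region $\Phi>0$ faster than the characteristics of $a$, and it overwrites the value they carry.

\begin{lemma}\label{lem:moment}
There exist $\bar t\in(0,T)$, interior points $a<c$ of $I$, a finitely supported probability measure $\bar\mu$, a function $\varphi\in C_c^\infty(\R^d)$ and $\delta>0$ with the following properties.
Setting $\Phi(\mu)=\int\varphi\dd\mu$ and $\nu=\int D\varphi\cdot b(0,a,\cdot)\dd\bar\mu$, we have $\Phi(\bar\mu)=0$ and
\begin{align}
\Phi\big((R^{k,a}_{\bar t})_\sharp\bar\mu\big)&\ge\delta(k-a)&&\forall k\in[a,c],\label{eq:long}\\
\int D\varphi\cdot b_{l,c}(0,\cdot)\dd\bar\mu&\ge\nu+3\delta&&\forall l\in[a,c).\label{eq:short}
\end{align}
\end{lemma}

\begin{proof}
There is an interior point $(\bar t,a)$ such that $Z_{\bar t,a}\neq0$ and at least one of $V_a$, $\partial_\sigma V_a$ lies outside $\R Z_{\bar t,a}$.
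Otherwise Lemma \ref{lem:lambda} would give $Z=\lambda V$, and then $\partial_\sigma V_\sigma\in\R V_\sigma$ for all interior $\sigma$.
The direction of $V_\sigma$ would be constant, and $b$ would be rectilinear.

Choose a point functional $L(A)=\sum_{j=1}^np_j\cdot A(y_j)$, with distinct $y_j$, that annihilates $Z_{\bar t,a}$ but not both of $V_a$ and $\partial_\sigma V_a$.
Allowing $p_1=0$, we may assume $Z_{\bar t,a}(y_1)\ne0$.
After changing the sign of $L$ if necessary, there is an interior point $c_0>a$ such that
\begin{equation}\label{eq:c0}
L(V_k)>0\quad\text{and}\quad R^{k,a}_{\bar t}(y_1)\notin\{y_1,\dots,y_n\}\qquad\forall k\in(a,c_0].
\end{equation}
The function $G(k)=L(b(0,k,\cdot)-b(0,a,\cdot))=\int_a^kL(V_l)\dd l$ then satisfies $\int_a^{c_0}G>0$.
Perturb $p_1$ slightly, so that this last inequality is preserved and $L(Z_{\bar t,a})<0$.

Take $\delta>0$ with $\int_a^{c_0}(G-3\delta)>0$, and let $c\in(a,c_0]$ maximize $k\mapsto\int_a^k(G-3\delta)$. Then
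\begin{equation}\label{eq:averages}
\int_l^cG\ge3\delta(c-l)\qquad\forall l\in[a,c].
\end{equation}
Let $\bar\mu=\frac1n\sum_j\delta_{y_j}$ and $\varphi=\varphi_0+K\varphi_1$, where $\varphi_0,\varphi_1\in C_c^\infty$ are chosen as follows.
We ask that $\varphi_0(y_j)=0$ and $D\varphi_0(y_j)=np_j$.
We ask that $\varphi_1\ge0$, with $\varphi_1(y)=\prod_j|y-y_j|^2$ on an open ball containing all the points $R^{k,a}_{\bar t}(y_j)$.
For any $K\ge0$ we have $\Phi(\bar\mu)=0$ and $\int D\varphi\cdot A\dd\bar\mu=L(A)$, so \eqref{eq:averages} is \eqref{eq:short}.

The contribution of $\varphi_0$ to the left side of \eqref{eq:long} vanishes at $k=a$ and has derivative $-L(Z_{\bar t,a})>0$ there.
By \eqref{eq:c0}, the contribution of $\varphi_1$ is positive for $k\in(a,c]$.
So \eqref{eq:long} holds for large $K$ after decreasing $\delta$, which preserves \eqref{eq:short}.
\end{proof}

We now prove part (2) of Theorem \ref{thm:B}. None of the choices below depends on $N$.

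\emph{Step 1: the coupling.}
The derivative in $k$ of $\Phi((R^{k,a}_t)_\sharp\mu)$ is Lipschitz in $(t,\mu)$, uniformly in $k$.
Likewise $\int D\varphi\cdot b_{l,c}(s,\cdot)\dd\mu$ is Lipschitz in $(s,\mu)$, uniformly in $l$.
By Lemma \ref{lem:moment}, there is therefore $\rho\in(0,\min\{\bar t/2,T-\bar t\})$ such that, whenever $W_2(\mu,\bar\mu)\le\rho$,
\begin{align}
\Phi\big((R^{k,a}_t)_\sharp\mu\big)&\ge\Phi(\mu)&&\text{for }k\in[a,c],\ |t-\bar t|\le\rho,\label{eq:long2}\\
\int D\varphi\cdot b_{l,c}(s,\cdot)\dd\mu&\ge\nu+2\delta&&\text{for }l\in[a,c),\ s\in[0,\rho].\label{eq:short2}
\end{align}
We have $\Phi((X^a_s)_\sharp\bar\mu)=\nu s+O(s^2)$.
So we can fix $s_0\in(0,\rho)$, with $2Ms_0<\rho$, such that $\bar m=(X^a_{s_0})_\sharp\bar\mu$ satisfies $\Phi(\bar m)<(\nu+\delta)s_0$.
Let $\sigma_0=f(\Phi)$, where $f:\R\to[a,c]$ is smooth and
\[
f=c\ \text{ on }(-\infty,-\delta s_0],\qquad f=a\ \text{ on }[-\delta s_0/2,\infty).
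\]

\emph{Step 2: the shock passes over $\bar m$.}
For $s\in[0,s_0]$ set
\[
\zeta_1(s,\mu)=\big((\nu+2\delta)s-\delta s_0-\Phi(\mu)\big)^+\,\big(\rho-Ms-W_2(\mu,\bar\mu)\big)^+.
\]
Then $\zeta_1(s,\mu^N_{\bm x})$ is Lipschitz and compactly supported.
Where it is positive, both factors satisfy \eqref{eq:barrier} with $k=c$.
For the first factor this is \eqref{eq:short2}.
For the second, note that $\mu^N_{\bm x}$ moves in $W_2$ with speed at most $M$ when each $x_j$ does.
Also $\sigma_0=c$ wherever $\zeta_1(0,\cdot)>0$. Lemma \ref{lem:barrier} gives
\begin{equation}\label{eq:passed}
\sigma_N(s_0,\bm x)\ge c\qquad\text{for a.e.~$\bm x$ with }\zeta_1(s_0,\mu^N_{\bm x})>0.
\end{equation}
By the choice of $s_0$ we have $\zeta_1(s_0,\bar m)>0$.
So there is $\rho_1\in(0,\rho)$ such that
\begin{equation}\label{eq:rho1}
W_2(\mu,\bar\mu)<\rho_1\quad\Longrightarrow\quad\zeta_1\big(s_0,(X^a_{s_0})_\sharp\mu\big)>0\ \text{ and }\ \Phi(\mu)>-\delta s_0/2.
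\end{equation}

\emph{Step 3: the value $a$ is never recovered.}
Let $C=Me^{MT}$ and $\eta=\min\{c-a,\rho_1/(2CT)\}$. For $s\in[s_0,T]$ set
\[
\zeta_2(s,m)=\Big(\rho_1-C\eta s-W_2\big((Y^a_s)_\sharp m,\bar\mu\big)\Big)^+.
\]
We have $\partial_sY^a_s+DY^a_s\,b(s,a,\cdot)=0$.
Hence, for $l\in[a,a+\eta)$,
\[
\big|\partial_sY^a_s+DY^a_s\,b_{l,a+\eta}(s,\cdot)\big|\le e^{MT}M\eta=C\eta.
\]
It follows that $\zeta_2(s,\mu^N_{\bm x})$ satisfies \eqref{eq:barrier} with $k=a+\eta$.
By \eqref{eq:passed}, \eqref{eq:rho1} and Lemma \ref{lem:barrier}, for every $t\in[s_0,T]$,
\begin{equation}\label{eq:final}
\sigma_N(t,\bm x)\ge a+\eta\qquad\text{for a.e.~$\bm x$ with }W_2\big((Y^a_t)_\sharp\mu^N_{\bm x},\bar\mu\big)<\rho_1/2.
\end{equation}

\emph{Step 4: the equilibrium is unique.}
Consider the nonempty open set of pairs $(t,m)$ such that $|t-\bar t|<\rho$ and $\mu:=(Y^a_t)_\sharp m$ satisfies $W_2(\mu,\bar\mu)<\rho_1/2$.
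On this set $t>s_0$, so \eqref{eq:final} applies.
By \eqref{eq:long2} and \eqref{eq:rho1}, for every $k\in[a,c]$,
\[
\Phi\big((Y^k_t)_\sharp m\big)=\Phi\big((R^{k,a}_t)_\sharp\mu\big)\ge\Phi(\mu)>-\delta s_0/2,
\]
and so $\sigma_0((Y^k_t)_\sharp m)=a$.
All equilibria lie in $[a,c]$, hence $E(t,m)=\{a\}$.
Any nonempty open product $J\times\mathcal U$ contained in this set has the required properties.
The proof of Theorem \ref{thm:B} is complete.

\section{Conclusion}\label{sec:conclusion}

Under Assumptions \ref{as:reg} and \ref{as:mon}, games with scalar coupling fall into three classes according to the geometry of the best responses.
In the rectilinear class the trembling hand selects Nash equilibria for every coupling.
In the rest of the plane convex class it may fail to do so, but a consistent selection can always be obtained from a hidden potential.
Outside that class, some smooth coupling defeats every consistent rule.

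Several questions remain.
We have not classified the feedbacks that violate Assumption \ref{as:mon}, for which the response curves may turn through more than a half-turn or return to their starting point.
Our criteria concern all couplings at once, and it would be useful to have one for a single given coupling.
Finally, we do not know whether the selection constructed in Section \ref{sec:proofA} is the vanishing noise limit of some other perturbation of the game.

\begin{thebibliography}{CDFP19}

\bibitem[AM26]{AM26}
Y.~Averboukh and S.~Mayorga.
\newblock Mean field game value multifunction: dynamic programming principle.
\newblock arXiv:2611.34268, 2026.

\bibitem[CD22]{CD22}
A.~Cecchin and F.~Delarue.
\newblock Selection by vanishing common noise for potential finite state mean field games.
\newblock {\em Comm. Partial Differential Equations}, 47(1):89--168, 2022.

\bibitem[CD26]{CD26}
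A.~Cecchin and J.~Dianetti.
\newblock Convergence for linear quadratic potential mean field games.
\newblock arXiv:2602.14842, 2026.

\bibitem[CDFP19]{CDFP19}
A.~Cecchin, P.~Dai~Pra, M.~Fischer, and G.~Pelino.
\newblock On the convergence problem in mean field games: a two state model without uniqueness.
\newblock {\em SIAM J. Control Optim.}, 57(4):2443--2466, 2019.

\bibitem[CDZ26]{CDZ26}
L.~Campi, L.~Di~Persio, and L.~Zorzi.
\newblock Trembling-hand perfection in mean field games.
\newblock arXiv:2609.05083, 2026.

\bibitem[Daf77]{Daf77}
C.~M. Dafermos.
\newblock Generalized characteristics and the structure of solutions of hyperbolic conservation laws.
\newblock {\em Indiana Univ. Math. J.}, 26(6):1097--1119, 1977.

\bibitem[GM24]{GM24}
P.~J. Graber and A.~R. M\'esz\'aros.
\newblock On some mean field games and master equations through the lens of conservation laws.
\newblock {\em Math. Ann.}, 2024. arXiv:2208.10360.

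\bibitem[Gra25]{Gra25}
P.~J. Graber.
\newblock A ``trembling hand perfect'' equilibrium for a certain class of mean field games.
\newblock arXiv preprint, June 2025.

\bibitem[HMC06]{HMC06}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines.
\newblock Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
\newblock {\em Commun. Inf. Syst.}, 6(3):221--252, 2006.

\bibitem[HS88]{HS88}
J.~C. Harsanyi and R.~Selten.
\newblock {\em A General Theory of Equilibrium Selection in Games}.
\newblock MIT Press, 1988.

\bibitem[IZ24]{IZ24}
M.~\.{I}\c{s}eri and J.~Zhang.
\newblock Set values for mean field games.
\newblock {\em Trans. Amer. Math. Soc.}, 377, 2024.

\bibitem[Kru70]{Kru70}
S.~N. Kru\v{z}kov.
\newblock First order quasilinear equations in several independent variables.
\newblock {\em Math. USSR-Sb.}, 10(2):217--243, 1970.

\bibitem[LL07]{LL07}
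J.-M. Lasry and P.-L. Lions.
\newblock Mean field games.
\newblock {\em Jpn. J. Math.}, 2(1):229--260, 2007.

\bibitem[LS23]{LS23}
P.-L. Lions and B.~Seeger.
\newblock Linear and nonlinear transport equations with coordinate-wise increasing velocity fields.
\newblock arXiv:2307.05819, 2023.

\bibitem[MZ24]{MZ24}
C.~Mou and J.~Zhang.
\newblock Minimal solutions of master equations for extended mean field games.
\newblock {\em J. Math. Pures Appl.}, 184:190--217, 2024.

\bibitem[Sam50]{Sam50}
P.~A. Samuelson.
\newblock The problem of integrability in utility theory.
\newblock {\em Economica}, 17(68):355--385, 1950.

\end{thebibliography}

\end{document}
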